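# A SHORT PROOF OF TAYLOR'S THEOREM ON SUBGRADIENTS AND DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Let $h$ be a proper lower semicontinuous convex function on a real Banach space. P. D. Taylor proved that a line which touches the graph of $h$ from below is almost contained in a hyperplane supporting the epigraph at a nearby point. A short self-contained proof is given, which treats finite and infinite slopes together. It needs one Cauchy sequence and one application of the Hahn–Banach theorem.**

**The main lemma concerns a closed convex set $C$ containing the origin and a nonempty bounded open convex set $D$. If a small positive multiple of $D$ misses $C$, then $C$ is separated from $D$ by a hyperplane which touches $C$ near the origin.**

Throughout, $E$ is a real Banach space and $h:E\to(-\infty,+\infty]$ is convex, lower semicontinuous and not identically $+\infty$. Its *epigraph* $\{(x,r):r\ge h(x)\}$ is then closed and convex in $E\times R$. When $h(v)<\infty$, the set $\partial h(v)$ of *subgradients* at $v$ consists of those $s\in E^*$ for which

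$$h(x)\ge h(v)+s(x-v)\qquad\text{for all }x\in E.$$

Taylor [10, Theorem 1] showed how to find subgradients, at points near a given one, whose slope in a given direction is nearly prescribed. He first separates the epigraph from a segment. The resulting functional defines a Bishop–Phelps cone [1], a maximality argument gives a support point, and a second separation gives the subgradient. Slopes zero, finite and infinite are handled in turn.

The shortest later arguments known to us rest on Ekeland's variational principle [4]. Borwein [2] obtains an $\varepsilon$-subgradient from the directional derivative, which is again a first separation. He then renorms the space with it and applies Ekeland's principle and the sum rule for subdifferentials. Jules and Lassonde [6, Theorem 2.1] prove the lower estimate for the slope, even for nonconvex functions. They add a linear functional and a distance penalty, apply Ekeland's principle and the sum rule, and then estimate the subgradients of the penalty.

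Our purpose is to show that no preliminary functional, penalty or change of norm is needed. We lower a piece of the tangent line slightly, thicken it, and move towards it from the point of contact without leaving the epigraph. The motion comes to rest almost at once. A single separation at the resting point then gives every assertion of the theorem.

The only result we quote is the basic separation theorem [8, Theorem 3.4(a)]: *if $C$ and $U$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, there are a continuous linear functional $g$ and a number $\alpha$ with $g\le\alpha$ on $C$ and $g>\alpha$ on $U$.*

The following lemma is modelled on [10, Lemma 1], and its geometry is that of Daneš's drop theorem [3], [7]. Taking steps of nearly maximal size is a standard device, of which [5] gives an abstract form. Our contribution is the use of the hypothesis $\eta D\cap C=\emptyset$ in place of a separating functional, and the short route to Taylor's theorem which results.

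**LEMMA 1.** *Let $C$ be a closed convex subset of a real Banach space $Z$, with $0\in C$. Let $D\subset Z$ be nonempty, open and convex, with $\|x\|\le M$ for all $x\in D$. Suppose $0<\eta<1$ and $\eta D\cap C=\emptyset$. Then there are $w\in C$ and $g\in Z^*$ such that $\|w\|\le\eta M$ and*

$$g(c)\le g(w)<g(x)\qquad\text{for all }c\in C,\ x\in D.$$

*Proof.* Start at $z_0=0$. Given $z_k\in C$, let $\Lambda_k$ be the set of $\lambda\in[0,1]$ for which $(1-\lambda)z_k+\lambda D$ meets $C$. It contains $0$. Choose $\lambda_k\in\Lambda_k$ with $\lambda_k\ge\frac12\sup\Lambda_k$, and then $x_k\in D$ with

$$z_{k+1}=(1-\lambda_k)z_k+\lambda_kx_k\in C.$$

Since $D$ is convex, induction gives $z_k\in t_kD$, where $t_0=0$ and $t_{k+1}=(1-\lambda_k)t_k+\lambda_k$. We have $t_k<\eta$, for otherwise the segment $[0,z_k]$, which lies in $C$, would meet $\eta D$. Hence $\|z_k\|\le\eta M$ and $(1-\eta)\lambda_k\le t_{k+1}-t_k$, so that $\sum\lambda_k<\infty$. As $\|z_{k+1}-z_k\|\le2M\lambda_k$, the sequence $z_k$ converges to some $w\in C$ with $\|w\|\le\eta M$.

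The set

$$U=w+\bigcup_{0<\lambda\le1}\lambda(D-w)$$

is open and convex, contains $D$, and has $w$ in its closure. It also misses $C$. Indeed, suppose $c\in C$, $0<\lambda\le1$ and $(c-(1-\lambda)w)/\lambda\in D$. Since $D$ is open, the same holds with $z_k$ in place of $w$ for all large $k$. For these $k$ we have $\lambda\in\Lambda_k$ and so $\lambda_k\ge\lambda/2$, contrary to $\lambda_k\to0$.

Now take $g\in Z^*$ and $\alpha$ with $g\le\alpha$ on $C$ and $g>\alpha$ on $U$. Since $w$ lies in $C$ and in the closure of $U$, we have $g(w)=\alpha$. This proves the lemma.

In the next statement, when $d=\infty$ the product $td$ is $+\infty$ for $t>0$ and $-\infty$ for $t<0$.

**THEOREM 1** (Taylor). *Let $h$ be a proper lower semicontinuous convex function on a real Banach space $E$. Let $y,u\in E$, with $u\ne0$ and $h(y)<\infty$, and let $d\in(-\infty,\infty]$ satisfy*

$$h(y+tu)\ge h(y)+td\qquad\text{for all }t\ne0.\tag{1}$$

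*Then for each $\varepsilon>0$ there are $v\in E$ and $s\in\partial h(v)$ with*

$$\|v-y\|\le\varepsilon,\qquad|s(v-y)|\le\varepsilon,\tag{2}$$

*and*

$$|s(u)-d|\le\varepsilon\ \text{ if }d<\infty,\qquad s(u)\ge1/\varepsilon\ \text{ if }d=\infty.\tag{3}$$

*Proof.* Replacing $h$ by $h(y+\cdot)-h(y)$, we take $y=0$ and $h(0)=0$. Put $\delta=\varepsilon/2$ and

$$m=d,\ \ I=[-1,1]\quad\text{if }d<\infty;\qquad m=\delta+1/\varepsilon,\ \ I=[0,1]\quad\text{if }d=\infty.$$

In either case $h(tu)\ge tm$ for $t\in I$. Give $Z=E\times R$ the maximum norm, let $C$ be the epigraph of $h$, and let

$$X=\{(tu,\ tm-\delta):t\in I\}.$$

Put $M=1+\max_{x\in X}\|x\|$ and fix $\eta\in(0,1)$ with $\eta M\le\delta$. For $t\in I$ we have $h(\eta tu)\ge\eta tm>\eta(tm-\delta)$. So the compact set $\eta X$ misses the closed set $C$, and lies at a positive distance from it. Consequently, if $D$ is the open $\rho$-neighborhood of $X$ and $\rho\in(0,1]$ is small enough, then $\eta D$ misses $C$. Lemma 1 provides $g\in Z^*$ and $w=(v,b)\in C$ with $\|v\|\le\delta$ and $|b|\le\delta$.

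Since $(0,0)\in C$ and $(0,-\delta)\in D$, we have $0\le g(w)<g(0,-\delta)$. After multiplying $g$ by a positive number we may therefore write $g(x,r)=s(x)-r$ with $s\in E^*$. The conclusion of the lemma now gives

$$s(x)-h(x)\ \le\ s(v)-b\ <\ t\,(s(u)-m)+\delta\qquad(x\in E,\ t\in I).\tag{4}$$

As $b\ge h(v)$, the first inequality shows that $s\in\partial h(v)$. Taking $x=0$ and $t=0$ gives $0\le s(v)-b<\delta$. Thus $|s(v)|\le|b|+\delta\le\varepsilon$, and (2) holds.

Taking $x=0$ with $t$ arbitrary gives $t(m-s(u))<\delta$ on $I$. If $d<\infty$, the values $t=\pm1$ yield $|s(u)-d|<\delta$. If $d=\infty$, the value $t=1$ yields $s(u)>m-\delta=1/\varepsilon$. So (3) holds, and Theorem 1 is proved.

For completeness we derive two of the consequences drawn in [10]; these deductions are not new. For $h(y)<\infty$ write

$$h'(y;u)=\lim_{t\downarrow0}\frac{h(y+tu)-h(y)}{t}.$$

Following [10], let $\partial_\varepsilon h(y)$ be the set of all $s$ such that, for some $v$, we have $s\in\partial h(v)$, $\|v-y\|<\varepsilon$ and $|s(v-y)|<\varepsilon$.

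**COROLLARY 1.** *For $h$ and $E$ as in Theorem 1, $h(y)<\infty$ and $u\ne0$,*

$$h'(y;u)=\lim_{\varepsilon\downarrow0}\ \sup\{s(u):s\in\partial_\varepsilon h(y)\}.$$

*Proof.* The supremum is monotone in $\varepsilon$, so the limit $L$ exists in $[-\infty,\infty]$. If $d=h'(y;u)>-\infty$, then (1) holds by convexity, and Theorem 1 gives $L\ge d$. If $d=-\infty$ this is trivial.

For the opposite inequality we use the argument which [10] credits to Rockafellar. If $t>0$ and $s,v$ are as in the definition of $\partial_\varepsilon h(y)$, then

$$t\,s(u)=s(y+tu-v)+s(v-y)\le h(y+tu)-h(v)+\varepsilon.$$

Lower semicontinuity at $y$ gives $tL\le h(y+tu)-h(y)$. Divide by $t$ and let $t\downarrow0$.

**COROLLARY 2** (Rockafellar). *For $h$ and $E$ as in Theorem 1, $\partial h$ is maximal monotone. That is, if $(s-s_0)(v-v_0)\ge0$ whenever $s\in\partial h(v)$, then $s_0\in\partial h(v_0)$.*

*Proof.* After translating and subtracting $s_0$, we may take $v_0=0$ and $s_0=0$. Suppose $0\notin\partial h(0)$. Then $h(x)+a<h(0)$ for some $x\ne0$ and $a>0$. As in [6, Lemma 3.1], the lower semicontinuous function $t\mapsto h(tx)+at$ attains a finite minimum on $[0,1]$ at some $\tau>0$. For $y=\tau x$ this gives $h'(y;-y)\ge a\tau$. By Corollary 1 there are $v$ and $s\in\partial h(v)$ with $s(-y)>a\tau/2$ and $|s(v-y)|<a\tau/2$. Then $s(v)<0$, contrary to hypothesis.

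**REMARKS.** Putting $x=v$ in (4) shows that $b=h(v)$. So the proof also gives $|h(v)-h(y)|\le\varepsilon$, an estimate which is absent from the statement in [10] but is known; compare [2] and [6]. Related results on subgradients with prescribed behavior are given by Simons [9].

Lemma 1 also contains Taylor's lemma. After a translation, his hypotheses are that $0\in C$, that $X$ is nonempty with $\|x\|\le N-1$ on $X$, and that for some $f\in Z^*$ and $0<\varepsilon\le1$ the number $\theta=\sup f(C)$ satisfies

$$\theta<\frac{\varepsilon}{2N}\,\bigl(\inf f(X)-\theta\bigr).$$

Since $\theta\ge0$, this forces $N>1$ and $\inf f(\eta X)>\theta$, where $\eta=\varepsilon/N$. Let $D$ be the open $\rho$-neighborhood of the convex hull of $X$. For small $\rho\in(0,1]$ the set $\eta D$ misses $C$. Lemma 1, with $M=N$, then gives $\|w\|\le\varepsilon$ and $\sup g(C)=g(w)\le\inf g(X)-\rho\|g\|<\inf g(X)$, which is his conclusion. Thus $f$ is needed there only to certify that two sets are disjoint. In Theorem 1 that disjointness can be read directly from (1).
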